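# Clusters or Chaos: A Sharp Predictor Threshold for Emergent Time-Series Clustering in Joint-Embedding Predictive Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-Embedding Predictive Architectures (JEPAs) trained on overlapping windows often cluster time series by dynamical regime. We determine when their objective forces this, for stochastic regimes with overlapping supports, arbitrary encoders and nonlinear predictors. Let the predictor be $\Lambda$-Lipschitz, and let $c$ be the Chernoff information per prediction step between the two closest regimes. If $2\log\Lambda<c$, every non-collapsed near-minimizer of the appropriate rank approaches an affine image of the regime indicators as the window grows. If $2\log\Lambda>c$, none separates those two regimes reliably, however long the window. The cause is a shortcut: the encoder hides recent noise in low-order digits, and a chaotic predictor unfolds it. We compute the optimal loss exponent at every rank and the exact rate at which lowering the loss destroys regime information. We also prove that the tent map is an exactly optimal predictor on white noise, and that chaotic solutions attract stop-gradient training with a moving-average teacher.

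## 1 Introduction

JEPAs learn by predicting the embedding of one view of the data from the embedding of another (Assran et al. 2023). Because the targets are learned, the model chooses its own task. A theory of these architectures must say which task it chooses.

Ruiz-Morales et al. (2025) observed that a JEPA trained on overlapping windows groups them by regime. They showed that regime indicators are Koopman invariants and achieve zero loss with an identity predictor. They proposed that keeping the predictor near the identity is the decisive inductive bias, and argued informally that nonlinear predictors favor the same invariants.

Their theorem leaves open whether the loss *forces* clustering. It also assumes that different regimes produce disjoint sets of windows. This fails for the Gaussian autoregressions in their benchmark, whose window laws are mutually absolutely continuous. For such data, a regime estimate has positive loss and must compete with other features.

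One competitor exists even in pure noise. Given a window of $N$ random signs, put
$$z=\xi_1\Big(1+\tfrac12\xi_2\big(1+\tfrac12\xi_3(\cdots)\big)\Big).$$
The tent map $z\mapsto2(|z|-1)$ predicts the embedding of the next window to within $2^{1-N}$. The loss is exponentially small although nothing about the future has been learned. We show that the contest between this shortcut and regime estimation determines the optimum.

For linear predictors, earlier work relates self-prediction to spectral and canonical-correlation subspaces (Tang et al. 2023; Arbel, Terver, and Ponce 2026). Klindt, LeCun, and Balestriero (2026) prove identification for Gaussian latent dynamics. De Melo Costa et al. (2026) connect identity-biased predictors to stability early in training. The best-known failure of JEPAs is a preference for slow nuisance variables (Sobal et al. 2022; Gulati and Nemenman 2026). Chen (2026) shows that it can affect every global optimum, and also studies information stored at fine scales. Levy, Lidayan, and Goldberg (2026) observe that an unpredictable feature may be retained because it helps predict others. The failure studied here needs no nuisance variable and occurs when the regime is the only persistent quantity in the data.

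Several ingredients are classical. They include the correspondence between filtered noise and chaotic orbits (Bartlett 1990), snap-back repellers (Marotto 1978), testing exponents (Chernoff 1952), and Frostman-type flows on trees (Lyons 1990).

We make three contributions:

1. We find the optimal loss exponent for every rank and Lipschitz bound, and describe the near-minimizers on both sides of the resulting threshold.
2. We determine the exact trade-off between prediction loss and regime classification above the threshold.
3. We solve the white-noise problem exactly for $\Lambda\ge2$, and show that chaotic solutions are stable under training.

Section 2 sets up the model. Section 3 presents the threshold, and Section 4 treats exact optima and training. Sections 5 and 6 discuss the results. Complete proofs are in the appendices.

## 2 Theoretical Framework

### 2.1 JEPA Model and Idealized Loss

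A *regime* is the law of a stationary process $(s_t)_{t\in\mathbb Z}$ on a standard Borel space. There are $r\ge2$ regimes $P_1,\dots,P_r$. We draw a label $I$, equal to $i$ with probability $\alpha_i>0$, and then a path from $P_I$.

Fix a prediction horizon $\Delta$ and cut the path into blocks $b_j=(s_{(j-1)\Delta+1},\dots,s_{j\Delta})$. A window $x_j=(b_{j+1},\dots,b_{j+N})$ consists of $N$ blocks. For an encoder $f$ with values in $\mathbb R^k$ and a predictor $g:\mathbb R^k\to\mathbb R^k$, the idealized loss is
$$L(f,g)=\mathbb E\,|g(f(x_0))-f(x_1)|^2 .$$

Constant encoders achieve zero loss, so we impose a variance floor in the spirit of Bardes, Ponce, and LeCun (2022).

**Definition 2.1 (Admissible Pairs).** Fix $\Lambda\ge1$ and a rank $1\le q\le k$. A pair $(f,g)$ is *admissible* if $f$ is square-integrable, $g$ is $\Lambda$-Lipschitz, and $\operatorname{Cov}f(x_0)$ has at least $q$ eigenvalues $\ge1$. Let $L_N^*$ be the infimum of the admissible losses. *Near-minimizers* are admissible pairs, one for each large $N$, whose loss is at most a fixed multiple of $L_N^*$.

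The rescaling $(f,g)\mapsto(tf,\,t\,g(\cdot/t))$ preserves the Lipschitz constant and multiplies both loss and covariance by $t^2$. We write $\lambda=2\log\Lambda$.

### 2.2 Distinguishing Regimes

Let $P_i^m$ be the law of $(b_1,\dots,b_m)$ in regime $i$. Let $\nu_{ij}^m=P_i^m\wedge P_j^m$ be the measure whose density is the smaller of the two densities. Its mass $\omega_{ij}(m)$ is the least sum of error probabilities of any test based on $m$ blocks. The *Chernoff rate* is
$$c_{ij}=\lim_{m\to\infty}-\tfrac1m\log\omega_{ij}(m).$$
It equals $\Delta$ times the Chernoff information per sample.

A single real number can store a whole window, so we measure separation at a fixed resolution $\rho>0$:
$$\operatorname{err}^{ij}_\rho(f)=\inf_{U,V}\big[P_i(f(x_0)\notin U)+P_j(f(x_0)\notin V)\big].$$
The infimum is over Borel sets with $|z-z'|\ge\rho$ for all $z\in U$ and $z'\in V$. The value $0$ means perfect separation, and $1$ is chance.

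## 3 A Threshold for Clustering

### 3.1 Stochastic Regimes and Their Overlap

**Assumption 3.1 (Stochastic Regimes).** One of the following holds.

(I) Each regime is a real centered Gaussian process with absolutely summable autocovariance and positive spectral density.

(II) There is $\kappa>0$ such that $P_i(E\cap E')\ge\kappa P_i(E)P_i(E')$ for all $i$, all $E\in\sigma(s_t:t\le0)$ and all $E'\in\sigma(s_t:t>0)$. The one-sample laws are not point masses, and no two of them are mutually singular.

Case (I) contains all causal invertible Gaussian ARMA models. The inequality in (II) holds for i.i.d. processes, and for finite-state Markov and hidden Markov models with positive transition matrices.

**Lemma 3.2 (Properties of Stochastic Regimes).** Under Assumption 3.1:

(a) There is $\kappa>0$ such that, for all $i$, all $0\le m\le N$ and all $h\in L^2(P_i^N)$,
$$\mathbb E_i\operatorname{Var}_i(h\mid b_l,\ l\le m)\ \ge\ \kappa\,\mathbb E_i\operatorname{Var}_i(h\mid b_1,\dots,b_m).$$

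(b) Each $c_{ij}$ exists and is finite. For every $\delta\in(0,1)$ there are a constant $A$ and a measure $R$ on sequences $(b_1,b_2,\dots)$, of mass at least $(1-\delta)\omega_{ij}(1)$, whose marginals satisfy
$$R^1\le\nu_{ij}^1,\qquad R^m\le Ae^{(c_{ij}+\delta)m}\,\nu_{ij}^m\quad(m\ge1).$$

(c) There is a set $B$ of blocks such that every finite pattern of the indicators $\mathbf 1_B(b_l)$ has positive probability under $P_1$.

*Proof Intuition.* Part (a) says that the past outside a window removes at most a fixed fraction of the uncertainty inside it. The measure $R$ is carried by paths that remain ambiguous between two regimes at every length. See Appendix A.1.

### 3.2 JEPA Loss Minimization and the Critical Predictor

Put $F_i^m=\mathbb E_i[f(x_0)\mid b_1,\dots,b_m]$, so that $F_i^0$ is the centroid of regime $i$. Let $G_l=1+\Lambda+\dots+\Lambda^{l-1}$, with $G_0=0$.

**Lemma 3.3 (What a Small Loss Implies).** Under Assumption 3.1, fix $i\ne j$, and take $\delta$ and $A$ as in Lemma 3.2(b). For square-integrable $f$ and $\Lambda$-Lipschitz $g$, let $\varepsilon^2=L(f,g)$ and
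$$\Gamma_m=\sum_{l=m+1}^Ne^{(c_{ij}+\delta)l/2}\,G_{N-l+1}.$$
The following hold with a constant $C$ that depends only on the data and $\delta$.

(a) $\|f-F_i^m\|_{L^2(P_i)}\le C\varepsilon G_{N-m}$ for $0\le m\le N$.

(b) $|F_i^0-F_j^0|\le C\varepsilon\Gamma_0$.

(c) For $1\le m\le N$,
$$\operatorname{err}_\rho^{ij}(f)\ge A_m^{-1}\big[(1-\delta)\omega_{ij}(1)-C\varepsilon^2\Gamma_m^2/\rho^2\big],$$
where $A_1=1$ and $A_m=Ae^{(c_{ij}+\delta)m}$ for $m\ge2$.

*Proof Intuition.* Iterating the predictor approximates an embedding before its newest blocks have arrived, which gives (a). The martingales $F_i^m$ and $F_j^m$ end at the same function $f$. Comparing their increments along the ambiguous paths of $R$ gives (b) and (c). See Appendix A.2.

Consider the complete graph on the regimes with edge weights $c_{ij}$. Let $w_1\ge\dots\ge w_{r-1}$ be the weights of a minimum spanning tree, and put $w_q=0$ for $q\ge r$. Deleting the $t-1$ heaviest edges of the tree gives the *single-linkage partition* into $t$ groups (Gower and Ross 1969). We write $[i]$ for the group of regime $i$.

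**Theorem 3.4 (Clusters or Chaos).** Let Assumption 3.1 hold, and let $k\ge2$, $1\le q\le k$ and $\Lambda\ge1$.

(a) *Optimal loss.*
$$\lim_{N\to\infty}-\tfrac1N\log L_N^*=\max(\lambda,w_q).$$

(b) *Clustering phase.* Suppose $w_q>\max(\lambda,w_{q+1})$, and take the single-linkage partition into $q+1$ groups. For all near-minimizers there are centers $p_{[i]}\in\mathbb R^k$, depending on $N$, with
$$\mathbb E|f(x_0)-p_{[I]}|^2\le e^{-N(w_q-\max(\lambda,w_{q+1}))+o(N)}.$$
Each center lies at distance at least $2-o(1)$ from the affine hull of the others, and $|g(p_{[i]})-p_{[i]}|\to0$.

(c) *Chaotic phase.* Suppose $\lambda>w_q$. Then $L_N^*=\Theta(\Lambda^{-2N})$. All near-minimizers satisfy $\|f-F_i^m\|_{L^2(P_i)}\le C\Lambda^{-m}$, uniformly in $m\le N$. For every pair with $c_{ij}<\lambda$ and every $\rho>0$, they also satisfy
$$\liminf_{N\to\infty}\operatorname{err}_\rho^{ij}(f)>0 .$$

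*Proof Intuition.* A maximum-likelihood classifier with the identity predictor attains the exponent $w_q$, and a chaotic code attains $\lambda$. The sum $\Gamma_0$ is dominated by its first or last term, so no other strategy has a better exponent. When $\lambda$ wins, the loss is so small that the two martingales nearly agree after boundedly many ambiguous blocks. A stretch of this length occurs with probability bounded away from zero. See Appendices A.3 and A.4.

### 3.3 Implication for Latent Space Clustering

Take $q=r-1$, the rank of the centered regime indicators. Since $w_{r-1}=\min_{i\ne j}c_{ij}$, the critical Lipschitz constant is
$$\boxed{\ \Lambda_c=\exp\big(\tfrac12\min_{i\ne j}c_{ij}\big).\ }$$
Below $\Lambda_c$, the encoder approaches an injective affine image of the regime indicators, and the predictor asymptotically fixes the centroids. These are the two effects reported by Ruiz-Morales et al. (2025). Above $\Lambda_c$, no window length makes the separation reliable. The threshold can be close to one: for i.i.d. regimes $\mathcal N(\pm\frac12,1)$ and $\Delta=1$, it is $e^{1/16}\approx1.064$.

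When $\Lambda^k\ge2$, the shortcut has a simple form. For signs $\xi=(\xi_0,\xi_1,\dots)$, let $(y_t)$ be the bounded solution of $y_t=\xi_t(1+\Lambda^{-k}y_{t+k})$, and define
$$\Phi(\xi)=(y_0,\Lambda^{-1}y_1,\dots,\Lambda^{1-k}y_{k-1}),\qquad g^\circ(z)=\Lambda\,(z_2,\dots,z_k,|z_1|-1).$$
The map $g^\circ$ is $\Lambda$-Lipschitz. Since $|y_t|\le\Lambda^k/(\Lambda^k-1)\le\Lambda^k$, we have $y_k=\Lambda^k(|y_0|-1)$. Also $\Phi(\xi)=\sum_t\Lambda^{-t}v_t$, where $v_t$ is a signed basis vector determined by $\xi_0,\dots,\xi_t$. Hence
$$g^\circ(\Phi(\xi))=\Phi(\xi_1,\xi_2,\dots),\qquad|\Phi(\xi)-\Phi(\xi')|\le\frac{2\Lambda^{-m}}{1-\Lambda^{-1}},\tag{1}$$
where the inequality holds whenever $\xi$ and $\xi'$ share their first $m$ entries.

We extend $\Phi$ to finite words by repeating the last letter. Any measurable map $\xi(\cdot)$ from blocks to signs then gives a *digit encoder*
$$f^\circ(x_0)=\Phi(\xi(b_1),\dots,\xi(b_N)).$$
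By (1), its prediction error is at most $2\Lambda^{1-N}/(1-\Lambda^{-1})$ on every path.

**Theorem 3.5 (The Price of a Lower Loss).** Let Assumption 3.1 hold with $r=2$ and $q=1$. Put $c=c_{12}$ and fix $\rho>0$.

(a) Suppose $\Lambda^k\ge2$ and $0<c<\gamma<\lambda$. The infimum of $\operatorname{err}^{12}_\rho(f)$ over admissible pairs with loss at most $e^{-\gamma N}$ is
$$e^{-\theta cN+o(N)},\qquad\theta=\frac{\lambda-\gamma}{\lambda-c}.$$

(b) For all $K\ge1$ and $\eta>0$ there is $\Lambda_0$ with the following property. For every $\Lambda\ge\Lambda_0$ and every $N\ge1$, each admissible pair with loss at most $KL_N^*$ satisfies
$$\operatorname{err}^{12}_\rho(f)\ge\omega_{12}(1)-\eta .$$

*Proof Intuition.* An optimal strategy in (a) classifies using the oldest fraction $\theta$ of the window and stores its later decisions as digits. In (b), the usable part shrinks to one block. See Appendix A.5.

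For example, take two Gaussian AR(1) regimes of equal variance and $\Delta=1$, so that $\omega_{12}(1)=1$. Minimizers with a subcritical predictor have exponentially small error. With a sufficiently expansive predictor, they are arbitrarily close to chance at every window length.

## 4 Exact Optima and Training Dynamics

### 4.1 White Noise and Wide Embeddings

When $q=k\ge r$, the indicators cannot fill the latent space. Whether minimizers still contain them depends on constant factors in the loss, which we can compute for i.i.d. regimes. Let $D$ be the $N\times N$ matrix with $1$ on the diagonal, $-\Lambda$ on the subdiagonal and zeros elsewhere. Let $\sigma_N$ be its least singular value.

**Theorem 4.1 (Optimality of the Tent Map).** Let the regimes be i.i.d. with atomless marginals, no two of them mutually singular. Let $\Lambda\ge2$.

(a) In any dimension, every square-integrable $f$ and $\Lambda$-Lipschitz $g$ satisfy
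$$\mathbb E_i|g(f(x_0))-f(x_1)|^2\ge\sigma_N^2\operatorname{tr}\operatorname{Cov}_if .$$
Equality is attained by a nonconstant scalar encoder and a tent map $g(z)=\Lambda(|z|-\mathrm{const})$.

(b) Let $q=k\ge r$ and $\Lambda<\Lambda_c$. Then $L_N^*=(k-r+1+o(1))\,\sigma_N^2$. For any admissible pairs with loss $(1+o(1))L_N^*$, there are orthogonal projections $\Pi$ of rank $r-1$ and centers $p_i$ with $\mathbb E|\Pi f(x_0)-p_I|^2\to0$. The centers are separated as in Theorem 3.4(b).

*Proof Intuition.* Every unit of within-regime variance costs at least $\sigma_N^2$, whereas the $r-1$ regime directions are nearly free. See Appendix B.1.

For $\Lambda>\Lambda_c$, Theorem 3.4(c) applies. In this setting the same threshold therefore governs arbitrarily wide embeddings.

### 4.2 Stability under Stop-Gradient and EMA

In practice, targets come from an exponential-moving-average (EMA) teacher $h$ that receives no gradient. Let $\mathcal Kh(x)=\mathbb E[h(x_1)\mid x_0=x]$ be the Koopman operator. With an unrestricted encoder and a predictor $g_\phi$, where $\phi\in\mathbb R^p$, the training flow is
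$$u=g_\phi(f)-\mathcal Kh,\qquad\dot f=-J^\top u,\qquad\dot\phi=-\eta\,\mathbb E[H^\top u],\qquad\tau\dot h=f-h.\tag{2}$$
Here $J$ and $H$ are the derivatives of $g_\phi(z)$ in $z$ and $\phi$ at $z=f(x)$. No variance or Lipschitz constraint is imposed.

Let $\Lambda^k>2$, and let $Z$ be the compact range of $\Phi$. On $Z$ the first coordinate is bounded away from zero. Assume that $g_{\phi^\circ}=g^\circ$ and that $g_\phi(z)$ is $C^2$ near $\{\phi^\circ\}\times Z$. For example, a fully trainable ReLU network with $k+1$ hidden units qualifies. Its pre-activations at $\phi^\circ$ are $\pm z_1$ and large positive translates of $z_2,\dots,z_k$.

**Theorem 4.2 (Chaotic Solutions Attract Training).** For all $\eta,\tau>0$ there are $d_0,C>0$, independent of $N$, of the stationary data and of the sign map, with the following property. Suppose
$$d:=\|f(0)-f^\circ\|_\infty+\|h(0)-f^\circ\|_\infty+|\phi(0)-\phi^\circ|+\Lambda^{-N}\le d_0 .$$
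Then (2) converges exponentially to an equilibrium with
$$g_{\phi_\infty}(f_\infty)=\mathcal Kf_\infty,\qquad\|f_\infty-f^\circ\|_\infty\le Cd .$$
If the sign sequence has the same law in regimes $i$ and $j$, then $\operatorname{err}_\rho^{ij}(f_\infty)=1$ for every $\rho>2Cd$.

*Proof Intuition.* The Koopman operator does not expand, whereas the predictor does. The student therefore corrects a residual faster than the teacher can feed it back. See Appendix B.2.

The last condition holds, for instance, for centered Gaussian white noises of different variances, with $\xi(b)$ the sign of the first sample of $b$.

## 5 Discussion

The results give the near-identity bias a precise role: it keeps the predictor's expansion rate below the rate at which evidence about the regime accumulates. Since $c_{ij}$ is proportional to $\Delta$, a longer horizon permits an exponentially larger Lipschitz constant. This is consistent with the clustering that Ruiz-Morales et al. (2025) obtained with a nonlinear predictor at $\Delta=256$. Short horizons and similar regimes are the vulnerable case.

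The analysis has limits. It concerns population losses and unrestricted encoders, and the competing losses can be too small to distinguish from finite data. Theorem 4.2 is local and does not say how often random initialization reaches a chaotic solution. The clustering result for $q\ge r$ is proved only for i.i.d. regimes and $\Lambda\ge2$. Periodic regimes lie outside Assumption 3.1.

## 6 Conclusion

For stochastic regimes observed through long overlapping windows, JEPA clustering is governed by a comparison between the predictor's expansion rate and the Chernoff rate of the data. Below the threshold, loss minimization recovers the regimes and their single-linkage hierarchy. Above it, encoding noise as latent chaos achieves a lower loss, and reaching that loss requires giving up reliable separation. Extending the threshold to periodic regimes and to training from random initialization remains open.

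## References

Arbel, M.; Terver, B.; and Ponce, J. 2026. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.

Assran, M.; et al. 2023. Self-supervised learning from images with a joint-embedding predictive architecture. *CVPR*.

Bardes, A.; Ponce, J.; and LeCun, Y. 2022. VICReg: Variance-invariance-covariance regularization for self-supervised learning. *ICLR*.

Bartlett, M. S. 1990. Chance or chaos? *J. R. Stat. Soc. A* 153.

Chen, T. 2026. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987.

Chernoff, H. 1952. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Stat.* 23.

De Melo Costa, J. L.; et al. 2026. Drive vs. decay: On the training dynamics of joint-embedding predictive architectures. arXiv:2610.02344.

Gower, J. C.; and Ross, G. J. S. 1969. Minimum spanning trees and single linkage cluster analysis. *Appl. Stat.* 18.

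Gray, R. M. 2006. *Toeplitz and Circulant Matrices: A Review*. Now Publishers.

Gulati, P.; and Nemenman, I. 2026. Contrast encodes inductive bias. arXiv:2606.07770.

Klindt, D.; LeCun, Y.; and Balestriero, R. 2026. When does LeJEPA learn a world model? arXiv:2605.26379.

Kolmogorov, A. N.; and Rozanov, Y. A. 1960. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5.

Levy, M.; Lidayan, A.; and Goldberg, Y. 2026. Predictive closure: A set-level characterization of JEPA's feature selection. arXiv:2610.27364.

Lyons, R. 1990. Random walks and percolation on trees. *Ann. Probab.* 18.

Marotto, F. R. 1978. Snap-back repellers imply chaos in $\mathbb R^n$. *J. Math. Anal. Appl.* 63.

Ruiz-Morales, P.; Vanoost, D.; Pissoort, D.; and Verbeke, M. 2025. Koopman invariants as drivers of emergent time-series clustering in joint-embedding predictive architectures. arXiv:2511.09783.

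Sobal, V.; et al. 2022. Joint embedding predictive architectures focus on slow features. arXiv:2211.10831.

Tang, Y.; et al. 2023. Understanding self-predictive learning for reinforcement learning. *ICML*.

## A Detailed Proofs for Section 3

Constants $C$ may change from line to line and never depend on $N$. We drop the subscript $ij$ when the pair is fixed.

### A.1 Proof of Lemma 3.2

**Case (II).** By the monotone class theorem, $P_i$ dominates $\kappa$ times the product of its past and future marginals.

(a) Let $v$ be any function of $(b_l)_{l\le m}$. Then $\mathbb E_i|h-v|^2$ is at least $\kappa$ times the same expectation with $(b_l)_{l\le0}$ made independent of the window. Once that past is fixed, $v$ is a function of $b_1,\dots,b_m$. The latter expectation is therefore at least $\mathbb E_i\operatorname{Var}_i(h\mid b_1,\dots,b_m)$. Minimize over $v$.

(b) Both $P_i^{m+l}$ and $P_j^{m+l}$ dominate $\kappa\,\nu^m\otimes\nu^l$, so
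$$\nu^{m+l}\ge\kappa\,\nu^m\otimes\nu^l.$$
The same argument for single samples gives $\omega(1)>0$. Thus $-\log(\kappa\omega(m))$ is finite, nonnegative and subadditive, and $c$ exists by Fekete's lemma.

Choose $M$ with $\kappa\omega(M)\ge e^{-(c+\delta)M}$, and set
$$R=\nu^1\otimes(\nu^M/\omega(M))^{\otimes\infty}.$$
Then $R^1=\nu^1$ and $R^{1+lM}\le e^{(c+\delta)lM}\nu^{1+lM}$. For $m\le m'$, the marginal of $\nu^{m'}$ on the first $m$ blocks is at most $\nu^m$. Projecting from the next length of the form $1+lM$ proves the claim with $A=e^{(c+\delta)M}$.

(c) Take any $B$ with $0<P_1(b_1\in B)<1$, and apply the product inequality repeatedly.

**Case (I).** The spectral densities $S_i$ take values in some interval $[a,b]\subset(0,\infty)$. So do the eigenvalues of all finite covariance matrices. Part (c) follows from nondegeneracy.

(a) Condition on $b_1,\dots,b_m$. A finite past $(b_{-T},\dots,b_0)$ and the future $(b_{m+1},\dots,b_N)$ are then jointly Gaussian. Their covariance is the inverse of a principal submatrix of a precision matrix, so its spectrum lies in $[a,b]$.

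If $X$ and $Y$ are unit-variance linear forms in this past and future respectively, then $\operatorname{Var}(X-Y)\ge2a/b$. Their correlation is thus at most $1-a/b$. For jointly Gaussian vectors, the maximal correlation over square-integrable functions equals that over linear forms (Kolmogorov and Rozanov 1960). The law of total variance gives (a) for the finite past, with $\kappa=1-(1-a/b)^2$. Let $T\to\infty$ and use martingale convergence.

(b) Write $\langle S\rangle=\frac1{4\pi}\int_0^{2\pi}S$. For positive symbols with absolutely summable Fourier coefficients, the $n\times n$ Toeplitz matrices satisfy (Gray 2006)
$$\tfrac1{2n}\log\det T_n(S)\to\langle\log S\rangle,\qquad\tfrac1{2n}\operatorname{tr}\big(T_n(S')^{-1}T_n(S)\big)\to\langle S/S'\rangle.$$
Define
$$\psi(t)=\big\langle\log((1-t)S_i+tS_j)-(1-t)\log S_i-t\log S_j\big\rangle.$$
Since $\psi(0)=\psi(1)=0$, we can fix $t\in(0,1)$ with $\psi'(t)=0$. Let $p_i,p_j$ be the densities of $n=m\Delta$ samples. Gaussian integration and the determinant limit give
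$$\omega(m)\le\int p_i^tp_j^{1-t}=e^{-n\psi(t)+o(n)}.\tag{3}$$

Let $Q$ be the centered Gaussian process whose spectral density satisfies $1/S=t/S_i+(1-t)/S_j$. By Wiener's lemma, $S$ has absolutely summable Fourier coefficients. For $l\in\{i,j\}$, the $Q$-mean of $\log(dQ^m/dP_l^m)$ is $nd_l+o(n)$, where
$$d_l=\langle S/S_l-1-\log(S/S_l)\rangle.$$
Substitution gives $td_i+(1-t)d_j=\psi(t)$ and $d_i-d_j=\psi'(t)=0$. Hence $d_i=d_j=\psi(t)$.

Each log-likelihood ratio is a constant plus a Gaussian quadratic form with uniformly bounded eigenvalues. Its fourth central moment is therefore $O(n^2)$. The Borel–Cantelli lemma yields, $Q$-almost surely,
$$\frac{dQ^m}{d\nu^m}=\max_{l\in\{i,j\}}\frac{dQ^m}{dP_l^m}=e^{m\Delta\psi(t)+o(m)}.$$

Put $\varphi=d\nu^1/dQ^1$. Let $R$ be the restriction of $\varphi(b_1)Q$ to the event
$$\Big\{\varphi(b_1)\frac{dQ^m}{d\nu^m}\le Ae^{(\Delta\psi(t)+\delta)m}\text{ for all }m\Big\}.$$
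Then $R^1\le\nu^1$ and $R^m\le Ae^{(\Delta\psi(t)+\delta)m}\nu^m$. The mass of $R$ tends to $\omega(1)$ as $A\to\infty$. Taking total masses gives a lower bound on $\omega(m)$. Since $\delta$ is arbitrary, this bound and (3) show that $c=\Delta\psi(t)$. ∎

### A.2 Proof of Lemma 3.3

(a) In regime $i$, the one-step error has $L^2$ norm at most $\varepsilon/\sqrt{\alpha_i}$. Stationarity and the Lipschitz bound give, for the $l$-fold iterate of $g$,
$$\|f(x_0)-g^l(f(x_{-l}))\|_{L^2(P_i)}\le\varepsilon G_l/\sqrt{\alpha_i}.$$
For $l=N-m$, the window $x_{-l}$ contains only blocks with index at most $m$. Apply Lemma 3.2(a) to each coordinate of $f$.

(b) By orthogonality of martingale increments and part (a),
$$\|F_i^l-F_i^{l-1}\|_{L^2(P_i)}\le\|f-F_i^{l-1}\|_{L^2(P_i)}\le C\varepsilon G_{N-l+1}.$$
This increment depends only on the first $l$ blocks. By Lemma 3.2(b), its $L^2(R)$ norm is at most $C\varepsilon e^{(c+\delta)l/2}G_{N-l+1}$. The same holds for $j$. Since $F_i^N=F_j^N=f$, telescoping gives
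$$\|F_i^m-F_j^m\|_{L^2(R)}\le C\varepsilon\Gamma_m.\tag{4}$$
Take $m=0$ and use that $R$ has positive mass.

(c) Define a measure $Q$ on pairs of windows $(x,x')$ as follows. Their first $m$ blocks coincide and are distributed according to $R^m$. The windows are then completed using the conditional laws of $P_i$ and $P_j$, respectively. The measure $Q$ has the same mass as $R$, and its marginals are at most $A_mP_i^N$ and $A_mP_j^N$.

By (a), (4) and the triangle inequality,
$$\|f(x)-f(x')\|_{L^2(Q)}\le C\varepsilon A_m^{1/2}G_{N-m}+C\varepsilon\Gamma_m\le C\varepsilon\Gamma_m.$$
If $U$ and $V$ are $\rho$-separated, every pair satisfies $f(x)\notin U$, or $f(x')\notin V$, or $|f(x)-f(x')|\ge\rho$. Hence
$$(1-\delta)\omega(1)\le A_m\big[P_i(f\notin U)+P_j(f\notin V)\big]+C\varepsilon^2\Gamma_m^2/\rho^2.\qquad∎$$

### A.3 Chaotic Codes with Arbitrarily Weak Expansion

**Lemma A.1.** Under Assumption 3.1, if $k\ge2$ and $\Lambda\ge1$, then $L_N^*\le C\Lambda^{-2N}$ for all $q\le k$ and all large $N$.

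*Proof.* For $\Lambda=1$, rescale $(\mathbf 1_B(b_1),\dots,\mathbf 1_B(b_k))$ and use the identity predictor. Now let $\Lambda>1$.

*Step 1: an orbit that leaves the origin and returns.* Let $\zeta$ be a $C^1$ simple closed planar curve of length $\ell$, parametrized by arc length, with $\zeta(u)=ue_1$ near $u=0$. For a large integer $T$, put $a=\ell/(T+\Lambda/(\Lambda-1))$ and
$$y_t=\zeta(-ta)\quad(0\le t\le T),\qquad y_t=\Lambda^{T-t}y_T\quad(t>T),\qquad y_\infty=0.$$
Then $y_0=0$, $y_T=\frac{\Lambda a}{\Lambda-1}e_1$, and $|y_{t-1}-y_t|\le a$ for all $t\ge1$. We claim that, for large $T$,
$$|y_{s-1}-y_{t-1}|<\Lambda|y_s-y_t|\qquad(1\le s\le T,\ \ s<t\le\infty).\tag{5}$$

If $|y_s-y_t|>2a/(\Lambda-1)$, this follows from the triangle inequality. Otherwise there are two cases.

- If $t\le T$, the two pairs are joined by arcs of equal length. The ratio of the shorter arc to its chord tends to $1$ uniformly as $a\to0$, which gives (5).
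- If $t>T$, all four points lie on the straight part of $\zeta$. Write $y_s=xe_1$ and $y_t=ye_1$. Then $0\le y\le a/(\Lambda-1)$, and either $x\le-a$ or $x\ge\Lambda a/(\Lambda-1)$. In both cases $|x+a-\Lambda y|<\Lambda|x-y|$.

Fix such a $T>k+1$. Since $y_t\to y_\infty$, inequality (5) holds with a uniform additive slack. We can therefore perturb $y_1,\dots,y_{T-1}$ so that they affinely span $\mathbb R^k$, while keeping a slack $\eta>0$.

*Step 2: the predictor.* Fix a large $T'\ge T$. Call $\xi\in\{0,1\}^{\{1,2,\dots\}}$ *sparse* if its ones are more than $T'$ apart, and put $\Psi(\xi)=\sum_t\xi_ty_t$.

Suppose the first one of $\xi$ is at position $s\le\infty$. Then $\Psi(\xi)=y_s+v$ with $|v|\le C\Lambda^{-T'}$, and the shifted sequence has image $y_{s-1}+\Lambda v$. Let a second sparse sequence $\xi'$ have corresponding data $(t,v')$.

If $s=t$, or if $s,t>T$, shifting multiplies the difference of the images by exactly $\Lambda$. In every other case, (5) bounds the distance between the shifted images by
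$$\Lambda|\Psi(\xi)-\Psi(\xi')|-\eta+2\Lambda|v-v'|.$$
For large $T'$, the shift therefore induces a well-defined $\Lambda$-Lipschitz map on the images of sparse sequences. By Kirszbraun's theorem, it extends to a $\Lambda$-Lipschitz map $g$ on $\mathbb R^k$.

*Step 3: the encoder.* Set $\xi_t=1$ exactly when $b_t\in B$ and $b_{t+1},\dots,b_{t+T'}\notin B$. This sequence is sparse. Define
$$f(x_0)=\sum_{t=1}^{N-T'}\xi_ty_t.$$
Then $|g(f(x_0))-f(x_1)|\le|y_{N-T'}|\le C\Lambda^{-N}$.

By Lemma 3.2(c), each $s\le T$ is the position of the first one with a positive probability that does not depend on $N$. On that event, $f$ lies within $C\Lambda^{-T'}$ of $y_s$. These points affinely span $\mathbb R^k$. For large fixed $T'$, the covariance of $f$ is thus bounded below by a positive multiple of the identity. Rescale by a constant. ∎

### A.4 Proof of Theorem 3.4

**Upper bounds.** Lemma A.1 attains the exponent $\lambda$. Suppose $w_q>0$, and take the partition into $q+1$ groups. In a minimum spanning tree, $c_{ij}$ is at least every weight on the path from $i$ to $j$. So $c_{ij}\ge w_q$ whenever $[i]\ne[j]$.

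The maximum-likelihood estimate $\hat I(x_0)$ satisfies $P_i(\hat I=j)\le\omega_{ij}(N)$. It therefore selects the wrong group with probability at most $e^{-Nw_q+o(N)}$. Map $[\hat I]$ to the vertices of a sufficiently large fixed $q$-simplex, and use the identity predictor. This pair is admissible for large $N$, and its loss is at most $e^{-Nw_q+o(N)}$.

**A bound for all pairs.** Take the partition into $t\le r$ groups. In each group, let $p_{[i]}$ be the centroid of one chosen regime. The remaining tree edges have weight at most $w_t$. Lemma 3.3(a) with $m=0$, and Lemma 3.3(b) along these edges, give
$$\|f-p_{[I]}\|_{L^2}\le C\varepsilon\sum_{l=1}^Ne^{(w_t+\delta)l/2}G_{N-l+1}\le C\varepsilon N^2e^{N\max(\lambda,\,w_t+\delta)/2}.\tag{6}$$
If $\lambda>w_t+\delta$, summing a geometric series improves the last bound to $C\varepsilon\Lambda^N$.

**(a)** Take $t=\min(q,r)$, so that $w_t=w_q$. The centers span an affine space of dimension at most $q-1$. Some unit vector $v$ in the span of the top $q$ eigenvectors of $\operatorname{Cov}f$ is orthogonal to its directions. Hence
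$$1\le\operatorname{Var}(v\cdot f)\le\|f-p_{[I]}\|_{L^2}^2.\tag{7}$$
Combine (6) and (7), and let $\delta\to0$. This matches the upper bounds.

**(b)** Use (6) with $t=q+1$ and $\varepsilon^2=e^{-Nw_q+o(N)}$. Letting $\delta\to0$ gives the stated rate.

Fix one center, and let $d$ be its distance from the affine hull of the other $q$ centers. Choose $v$ as above, orthogonal to the directions of that hull. Then $v\cdot p_{[I]}$ takes at most two values, which are at most $d$ apart. Therefore
$$1\le\operatorname{Var}(v\cdot f)^{1/2}\le d/2+o(1).$$
Finally,
$$\|g(p_{[I]})-p_{[I]}\|_{L^2}\le\varepsilon+(1+\Lambda)\|f-p_{[I]}\|_{L^2}\to0.$$

**(c)** The improved form of (6), together with (7), gives $L_N^*\ge\Lambda^{-2N}/C$. Lemma A.1 gives the reverse bound. Near-minimizers thus have $\varepsilon\le C\Lambda^{-N}$, and Lemma 3.3(a) yields $\|f-F_i^m\|_{L^2(P_i)}\le C\Lambda^{-m}$.

If $c_{ij}+\delta<\lambda$, summing a geometric series gives
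$$\Gamma_m^2\le Ce^{\lambda(N-m)+(c_{ij}+\delta)m}.\tag{8}$$
Hence $\varepsilon^2\Gamma_m^2\le Ce^{-(\lambda-c_{ij}-\delta)m}$. For a sufficiently large fixed $m$, Lemma 3.3(c) gives a positive lower bound that does not depend on $N$. ∎

### A.5 Proof of Theorem 3.5

**(a)** Note that $\gamma=\theta c+(1-\theta)\lambda$.

For the lower bound, take $m=\lceil\theta'N\rceil$ with $\theta<\theta'<1$. If $\delta$ is small, (8) gives $e^{-\gamma N}\Gamma_m^2\to0$. Lemma 3.3(c) then yields $\operatorname{err}_\rho^{12}(f)\ge e^{-(c+\delta)m}/C$. Let $\delta\to0$ and then $\theta'\downarrow\theta$.

For the upper bound, take $m=\lfloor\theta'N\rfloor$ with $0<\theta'<\theta$. Let $\xi_t=\pm1$ be the likelihood-ratio decision based on $b_{t+1},\dots,b_{t+m}$. Use
$$f(x_0)=\Phi(\xi_0,\dots,\xi_{N-m}),\qquad g=g^\circ.$$
By (1), the prediction error is at most $C\Lambda^{m-N}$, and it vanishes unless $\xi_{N-m}\ne\xi_{N-m+1}$. So
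$$L(f,g)\le C\omega(m)\Lambda^{-2(N-m)}=o(e^{-\gamma N}).$$

In each regime, all the decisions are correct except with probability at most $(N+1)\omega(m)$. In that case $f$ equals $\Phi(+,+,\dots)$ or $\Phi(-,-,\dots)$, according to the regime. These points are distinct, because their first coordinates have opposite signs. After a constant rescaling, the pair is admissible for large $N$ and $\operatorname{err}_\rho^{12}(f)\le2(N+1)\omega(m)$. Let $\theta'\uparrow\theta$.

**(b)** Let $\Lambda\ge4$, and use the digit encoder with $\xi=2\cdot\mathbf 1_B-1$. Its first coordinate has sign $\xi(b_1)$ and magnitude at least $2/3$. Its variance is therefore bounded below uniformly in $\Lambda$ and $N$. Thus $L_N^*\le C\Lambda^{2-2N}$, with $C$ independent of both.

If also $\Lambda\ge2e^{(c+\delta)/2}$, then $\Gamma_1\le C\Lambda^{N-2}$, again uniformly. Lemma 3.3(c) with $m=1$ gives
$$\operatorname{err}_\rho^{12}(f)\ge(1-\delta)\omega(1)-\frac{CK}{\rho^2\Lambda^2}.$$
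Choose $\delta\le\eta/2$, and then take $\Lambda$ large. ∎

## B Detailed Proofs for Section 4

### B.1 Proof of Theorem 4.1

**(a)** The matrix $(D^\top D)^{-1}$ has positive entries. By the Perron–Frobenius theorem, there is a unit vector $a>0$ with $D^\top Da=\sigma_N^2a$. Put $e=Da=\sigma_N^2D^{-\top}a>0$ and $e_{N+1}=0$. Then
$$e_1=a_1,\qquad a_{j+1}=\Lambda a_j+e_{j+1},\qquad e_j=\Lambda e_{j+1}+\sigma_N^2a_j.$$
So $a_j$ increases and $e_j$ decreases. The weights $u_j=e_{j+1}/(\Lambda a_j)$ therefore decrease to $u_N=0$.

Reveal the blocks in time order under $P_i$. Let $d_j$ and $y_j$ be the $L^2$ norms of the martingale increments of $f(x_0)$ and $g(f(x_0))$ at block $b_{N+1-j}$. A $\Lambda$-Lipschitz map multiplies total conditional variance by at most $\Lambda^2$. Hence
$$\sum_{j\le l}y_j^2\le\Lambda^2\sum_{j\le l}d_j^2\qquad(l\le N).$$
Summation by parts gives $\sum_ju_jy_j^2\le\Lambda^2\sum_ju_jd_j^2$.

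Decomposing $f(x_1)-g(f(x_0))$ into martingale increments shows that the loss in regime $i$ is at least
$$d_1^2+\sum_{j<N}(d_{j+1}-y_j)^2.$$
For $0<t<1$ we have $(d-y)^2\ge td^2-\frac t{1-t}y^2$. Apply this with $t=e_{j+1}/a_{j+1}$, for which $t/(1-t)=u_j$. The loss is then at least
$$\sum_j\Big(\frac{e_j}{a_j}-\Lambda^2u_j\Big)d_j^2=\sigma_N^2\sum_jd_j^2=\sigma_N^2\operatorname{tr}\operatorname{Cov}_if.$$

For equality, extract a fair sign $\xi_l$ from each block $b_l$, and put
$$f(x_0)=\sum_{l=1}^Na_{N+1-l}\,\xi_1\cdots\xi_l,\qquad g(z)=\Lambda(|z|-a_N).$$
Since $a_{j+1}>2a_j$, the sign of $f(x_0)$ is $\xi_1$. Therefore
$$f(x_1)-g(f(x_0))=\sum_{l=1}^Ne_{N+1-l}\,\xi_2\cdots\xi_{l+1}.$$
The products of signs are orthonormal. So $\operatorname{Var}_if=1$ and the loss is $|e|^2=\sigma_N^2$.

**(b)** We have $\sigma_N^{-1}=\|D^{-1}\|\le G_N\le\Lambda^N$. Since $\Lambda<\Lambda_c$, it follows that $\omega_{ij}(N)=o(\sigma_N^2)$ for all $i\ne j$.

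Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. Repeated halving thus partitions the block space into $2^{k-r+1}$ cells that are equiprobable in every regime. This gives $k-r+1$ independent fair signs per block, independent of $I$.

Use them to build $k-r+1$ copies of the optimizer in (a). In the other $r-1$ coordinates, use $v_{\hat I}$ with the identity predictor, where the points $v_i$ are chosen so that $\operatorname{Cov}v_I$ is the identity. The combined predictor is $\Lambda$-Lipschitz, and the covariance tends to the identity. Rescaling by $1+o(1)$ gives $L_N^*\le(k-r+1+o(1))\sigma_N^2$.

Conversely, take an admissible pair and write $\operatorname{Cov}f=W+W'$. Here $W=\sum_i\alpha_i\operatorname{Cov}_if$, and the between-regime covariance $W'$ has rank at most $r-1$. Let $\Pi$ project orthogonally onto an $(r-1)$-dimensional space containing the range of $W'$. On the orthogonal complement, the quadratic form $W$ is at least the identity. By (a),
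$$L(f,g)\ge\sigma_N^2\operatorname{tr}W\ge\sigma_N^2\big(k-r+1+\operatorname{tr}\Pi W\Pi\big).$$
This proves the formula for $L_N^*$.

It also forces $\operatorname{tr}\Pi W\Pi=\mathbb E|\Pi f-\Pi F_I^0|^2\to0$ when the loss is $(1+o(1))L_N^*$. The covariance of $\Pi f$ is at least the identity on the range of $\Pi$. Separation of the centers $p_i=\Pi F_i^0$ follows as in Appendix A.4. ∎

### B.2 Proof of Theorem 4.2

On $Z$, the derivative of $g^\circ$ is $\Lambda$ times an orthogonal matrix. Choose a compact neighborhood of $\{\phi^\circ\}\times Z$ on which $g$ is $C^2$ and the singular values of $J$ lie in $[\Lambda_-,\Lambda_+]$, where $1<\Lambda_-\le\Lambda_+<\Lambda_-^2$. While $(\phi,f(x))$ remains in its interior, (2) is a locally Lipschitz differential equation on $L^\infty\times\mathbb R^p\times L^\infty$. By stationarity and Jensen's inequality, $\mathcal K$ has norm at most one on both $L^2$ and $L^\infty$.

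Put $v=\dot h$. Differentiation gives
$$\dot u=-JJ^\top u+H\dot\phi-\mathcal Kv,\qquad\tau\dot v=-J^\top u-v.$$
By (1), $\|u(0)\|_\infty+\|v(0)\|_\infty\le Cd$.

*Decay in $L^2$.* Let $V=\|u\|_2^2+\tau\|v\|_2^2$. Then
$$\begin{aligned}\tfrac12\dot V&=-\|J^\top u\|_2^2-|\dot\phi|^2/\eta-\langle u,\mathcal Kv\rangle-\langle J^\top u,v\rangle-\|v\|_2^2\\&\le-\tfrac12(1-\Lambda_-^{-1})\big(\|J^\top u\|_2^2+\|v\|_2^2\big),\end{aligned}$$
where we used $\|u\|_2\le\Lambda_-^{-1}\|J^\top u\|_2$. So $V$ decays exponentially, and $|\dot\phi(t)|\le Cde^{-t/C}$.

*Decay in $L^\infty$.* The upper right derivatives satisfy
$$D^+\|u\|_\infty\le-\Lambda_-^2\|u\|_\infty+\|v\|_\infty+C|\dot\phi|,\qquad\tau D^+\|v\|_\infty\le\Lambda_+\|u\|_\infty-\|v\|_\infty.$$
Choose $1<\beta<\Lambda_-^2/\Lambda_+$, and let $W=\|u\|_\infty+\beta\tau\|v\|_\infty$. Then
$$D^+W\le-(\Lambda_-^2-\beta\Lambda_+)\|u\|_\infty-(\beta-1)\|v\|_\infty+C|\dot\phi|.$$
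Grönwall's inequality gives $W(t)\le Cde^{-t/C}$.

*Convergence.* The trajectory has total length at most $Cd$. For small $d_0$, it therefore never leaves the neighborhood, exists for all time and converges exponentially. At the limit $u=v=0$, so $h_\infty=f_\infty$ and $g_{\phi_\infty}(f_\infty)=\mathcal Kf_\infty$. None of the constants depends on $N$, the data or the sign map.

Finally, suppose the signs have the same law under $P_i$ and $P_j$. Couple windows $x\sim P_i^N$ and $x'\sim P_j^N$ so that their signs coincide. Then $f^\circ(x)=f^\circ(x')$, and so $|f_\infty(x)-f_\infty(x')|\le2Cd<\rho$ almost surely. For any $\rho$-separated sets $U$ and $V$, at least one of $f_\infty(x)\notin U$ and $f_\infty(x')\notin V$ occurs. Thus $\operatorname{err}_\rho^{ij}(f_\infty)=1$. ∎
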